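\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\cH{\mathcal{H}}
\newcommand\cG{\mathcal{G}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Problem}
\newtheorem{remark}[theorem]{Remark}

\title[The Probability of an LU Factorization]{The Probability that a Random Matrix Has an LU Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian elimination needs no pivoting when every leading principal minor of the input is non-zero. We prove that a real random matrix of any size with independent entries, none of which takes any one value with probability greater than $1-\eps$, has this property with probability at least $e^{-C/\eps}$, where $C$ is an absolute constant. The entries need not be identically distributed, their moments and supports are unrestricted, and the order $1/\eps$ is optimal. For iid entries whose largest atom has mass exactly $1-\eps$, we show that the large-dimension limit of this probability is $e^{-(\lambda+o(1))/\eps}$ as $\eps\to0$, with the same constant $\lambda$ for every entry distribution. We characterize $\lambda$ through matchings in a sparse random graph and show that it exceeds $\pi^2/3$, the value predicted by zero rows and columns.
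\end{abstract}

\maketitle

\section{Introduction}

A square matrix is \emph{strongly non-singular} if none of its leading principal minors vanishes. These are exactly the non-singular matrices that have an LU factorization, and so the ones that Gaussian elimination can factor without exchanging rows. A random matrix with independent, continuously distributed entries is strongly non-singular almost surely. When the entries have atoms, every step of the elimination risks a zero pivot.

For a real random variable $\xi$, let $|\xi|_\infty=\max_a\P[\xi=a]$. We call a random variable, vector or matrix \emph{$\eps$-spread} if its entries are real and independent and each satisfies $|\xi|_\infty\le1-\eps$. We write $A_k$ for the leading $k\times k$ submatrix of $A$, write $M_n(\xi)$ for an $n\times n$ matrix of independent copies of $\xi$, and set
\[
S_n(\xi)=\P[M_n(\xi)\text{ is strongly non-singular}],\qquad S(\xi)=\lim_{n\to\infty}S_n(\xi).
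\]
The limit exists because $S_n(\xi)$ is non-increasing. This paper asks how small $S(\xi)$ can be and which features of $\xi$ determine it. Two lines of earlier work bear on these questions.

\subsection{Gaussian elimination on random matrices}
For Gaussian entries, elimination without pivoting was analyzed by Yeung and Chan \cite{YC} and by Sankar, Spielman, and Teng \cite{SST}, and Urschel \cite{U} recently found the limiting law of the growth factor. The discrete case was taken up by Orellana Mateo, Urschel, and West \cite{OUW}, whose paper is our starting point. For non-constant $\xi$ of finite support, they proved that $S(\xi)>0$ and that the growth factor is polynomial with probability bounded away from zero. Their lower bound is implicit, and it depends on the whole law of $\xi$. They also studied entries whose atoms have mass at most $p\to0$, where they found the worst-case failure probability to be asymptotic to $\frac53p$. The opposite regime $|\xi|_\infty\to1$, which contains sparse matrices and in which factorization is hardest, was left without an estimate of the rate.

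\subsection{Singularity and rank of random matrices}
Koml\'os \cite{K} proved that a random binary matrix is rarely singular, and Kahn, Koml\'os, and Szemer\'edi \cite{KKS} gave the first exponential bound. The bound was improved in \cite{TV,BVW}, and sharp results are due to Tikhomirov \cite{T}, Jain, Sah, and Sawhney \cite{JSS}, and Hu, Song, and Wu \cite{HSW}. See \cite{Pol} for rank bounds with general independent entries. For sparse Bernoulli matrices above the logarithmic threshold, singularity is governed by zero rows and columns \cite{BR,LT}. With a bounded number of non-zero entries per row on average, the rank is known to first order \cite{BLS,CEGHR}.

These results concern a single determinant, and a union bound over the leading minors loses too much. If $\xi\sim\mathrm{Ber}(\eps)$, then $M_k(\xi)$ is singular with probability at least $(1-\eps)^k$. This can be subtracted from a probability of order $e^{-C/\eps}$ only when $k\gtrsim\eps^{-2}$. For the earlier steps, the Littlewood--Offord bound of order $(\eps k)^{-1/2}$ on the chance of a zero pivot sums to order $\eps^{-3/2}$.

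\subsection{Our Contributions}
We prove two theorems. The first is a lower bound that depends only on the size of the atoms.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $\eps\in(0,1)$, all $n$, and every $\eps$-spread $n\times n$ matrix $M$,
\[
\P[M\text{ is strongly non-singular}]\ge e^{-C/\eps}.
\]
\end{theorem}

The main step is Lemma \ref{lm:pivot}. It says that, outside an event of probability $e^{-3k}$, the pivot following a non-singular $k\times k$ block vanishes with conditional probability at most $(\eps k)^{-2}$, once $\eps k$ exceeds a constant. The exceptional event can be far less likely than singularity itself, so the estimate remains useful after conditioning on the success of all earlier steps.

The second theorem shows that the order $1/\eps$ is attained by every iid matrix with a dominant atom, and that the leading constant is universal.

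\begin{theorem}\label{thm:universal}
There is an absolute constant $\lambda\in(\pi^2/3,\infty)$ such that
\[
S(\xi)=\exp\left\{-\frac{\lambda+o(1)}{1-|\xi|_\infty}\right\}\qquad\text{as }|\xi|_\infty\to1,
\]
uniformly over all non-constant real random variables $\xi$.
\end{theorem}

Neither the location of the largest atom nor the distribution of the remaining mass affects the rate. For example, $\mathrm{Ber}(\eps)$, $\mathrm{Ber}(1-\eps)$, and the product of $\mathrm{Ber}(\eps)$ with an independent Gaussian all give the same $\lambda$. This contrasts with small atoms, where the constant $\frac53$ of \cite{OUW} comes from the multiplicative structure of the support. For finitely supported $\xi$, the number $S(\xi)$ is also the limiting probability of a factorization with growth at most $n^{5/2+\delta}$ (Remark \ref{rem:growth}).

The constant $\lambda$ is defined in \eqref{eq:lambda} as the large deviation cost of keeping a nearly perfect matching at every stage of a growing random bipartite graph. Avoiding zero rows and columns at every stage costs only $\pi^2/3$. We do not determine the value of $\lambda$. The constant $C$ from our proof is large, so Theorem \ref{thm:lower} does not settle the numerical question in \cite{OUW} of whether $S(\mathrm{Ber}(\frac12))>0.5\%$. We also leave the following open.

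\begin{open}
Is every $\eps$-spread square matrix strongly non-singular with probability at least $e^{-(\lambda+o(1))/\eps}$ as $\eps\to0$?
\end{open}

\subsection{Remainder of paper}
Section \ref{sec:lower} proves Theorem \ref{thm:lower}. Section \ref{sec:match} constructs $\lambda$ and compares matching numbers with ranks. Section \ref{sec:universal} passes from nearly full rank to strong non-singularity and proves Theorem \ref{thm:universal}. Throughout, $[n]=\{1,\dots,n\}$, $\nnz(v)$ is the number of non-zero entries of $v$, and $C,c$ denote positive absolute constants that may change from line to line.

\section{LU Factorization of Random Matrices with Independent Entries}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. We bound the chance of a zero pivot when $\eps n$ is large, and then use a change of measure to bring the early steps into the same range.

We first reduce to finite support. Replace each entry law by the empirical law of $m$ independent samples from it, using one common sample in the iid case. After averaging over the samples, the law of an $n\times n$ matrix changes by at most $n^4/m$ in total variation. The masses of the largest atoms converge almost surely as $m\to\infty$, by the Glivenko--Cantelli theorem. It therefore suffices to prove the lower bounds on probability in Theorems \ref{thm:lower} and \ref{thm:universal} for finitely supported entries. We assume in this section that matrix entries have finite support.

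\subsection{Anti-concentration}
Parts (a) and (b) below are the standard estimates of Odlyzko \cite{O} and Rogozin \cite{R}. Part (c) is an inequality of Hal\'asz type \cite{H}, proved by H\"older's inequality as in \cite{FJZ}.

\begin{lemma}\label{lm:ac}
Let $x\in\R^n$ be $\eps$-spread.
\begin{enumerate}
\item[(a)] If $W$ is a subspace of codimension $d$, then $\P[x\in W]\le(1-\eps)^d$.
\item[(b)] For fixed $v\ne0$ and $a$, we have $\P[v^Tx=a]\le C(\eps\nnz(v))^{-1/2}$.
\item[(c)] Suppose $x$ has finite support and every non-trivial combination of the rows of a fixed $\Phi\in\R^{6\times n}$ has more than $n/4$ non-zero entries. Then $\P[\Phi x=0]\le C(\eps n)^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (c)]
We may assume $n\ge48$. The matrix $\Phi$ keeps rank six when at most $n/4$ of its columns $\Phi_i$ are deleted. Hence there are $\ell=2\lfloor n/48\rfloor$ disjoint sets $I_1,\dots,I_\ell$, each indexing six independent columns. The possible values of the vectors $x_i\Phi_i$ generate a free abelian group of finite rank. Let $\varphi_i$ be the characteristic function of $x_i\Phi_i$ on the dual torus, equipped with Haar probability measure. Then
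\[
\P[\Phi x=0]\le\int\prod_i|\varphi_i|\le\prod_{j=1}^\ell\Big(\int\prod_{i\in I_j}|\varphi_i|^\ell\Big)^{1/\ell}.
\]
Let the $Y_i$ be independent, with $Y_i$ an alternating sum of $\ell$ independent copies of $x_i$. The $j$th integral equals $\P[\sum_{i\in I_j}Y_i\Phi_i=0]=\prod_{i\in I_j}\P[Y_i=0]$, which is at most $C(\eps\ell)^{-3}$ by (b).
\end{proof}

Next we compare a random vector with a lazier one. The idea comes from \cite{H,KKS,TV}; we need a version that is uniform in the entry laws.

\begin{lemma}\label{lm:lazy}
For every integer $r\ge2$ there is $c_r>0$ with the following property. For every finitely supported $\eps$-spread vector $y$ there is a $(c_r\eps)$-spread vector $y'$ such that
\[
\P[v^Ty=0]\le\frac2r\,\P[v^Ty'=0]\qquad\text{whenever }\eps\nnz(v)\ge4r^2\log r.
\]
\end{lemma}

\begin{proof}
Let $\mu=1/(4r^2)$ and let $\tilde y$ be an independent copy of $y$. Independently for each $i$, let $y_i'$ be the sum of a $\mathrm{Poisson}(\mu)$ number of independent copies of $y_i-\tilde y_i$. There is exactly one summand with probability $c_r=\mu e^{-\mu}$, so $y'$ is $(c_r\eps)$-spread.

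Fix $v$. The values of the $v_iy_i$ generate a free abelian group of finite rank. For a character $\theta$ in the dual torus, put $\varphi_i(\theta)=\E\,\theta(v_iy_i)$ and
\[
\psi(\theta)=\frac12\sum_i\big(1-|\varphi_i(\theta)|^2\big)=\frac14\sum_i\E\big|1-\theta(v_iy_i-v_i\tilde y_i)\big|^2 .
\]
Fourier inversion and the inequality $s\le e^{-(1-s^2)/2}$ give
\[
\P[v^Ty=0]\le\int e^{-\psi},\qquad \P[v^Ty'=0]=\int e^{-\psi/(2r^2)},\qquad \bar\psi:=\int\psi\ge\frac{\eps\nnz(v)}2 .
\]
Let $m(t)$ be the measure of $\{\psi\le t\}$. Since $\sqrt\psi$ is subadditive, the $r$-fold sumset of this set lies in $\{\psi\le r^2t\}$. Kneser's inequality \cite{Kn} states that non-empty compact subsets of a torus satisfy $|X+Y|\ge\min\{1,|X|+|Y|\}$. If $r^2t<\bar\psi$, then $m(r^2t)<1$, and so $m(r^2t)\ge r\,m(t)$. Therefore
\[
\int e^{-\psi}=\int_0^\infty e^{-t}m(t)\,dt\le\frac1r\int e^{-\psi/r^2}+e^{-\bar\psi/r^2}\le\Big(\frac1r+e^{-\bar\psi/(2r^2)}\Big)\int e^{-\psi/(2r^2)},
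\]
where the last step uses Jensen's inequality. Finally, $\bar\psi/(2r^2)\ge\log r$.
\end{proof}

\subsection{Expanding matrices}
Call an $n\times n$ matrix $A$ \emph{$\gamma$-expanding} if $\nnz(Av)>n/2$ and $\nnz(A^Tv)>n/2$ whenever $\gamma n\le\nnz(v)\le n/4$. Nothing is required of sparser vectors, which is why the property can hold with very high probability even when zero rows are likely.

\begin{lemma}\label{lm:expand}
For every $\gamma>0$ there is $T_\gamma$ such that an $\eps$-spread $n\times n$ matrix with $\eps n\ge T_\gamma$ is $\gamma$-expanding with probability at least $1-e^{-4n}$.
\end{lemma}

\begin{proof}
Fix a set $I$ with $\gamma n\le|I|\le n/4$ and a set of $\lceil n/2\rceil$ rows. Reveal these rows in order, and let $W_j$ be the space of vectors supported in $I$ and orthogonal to the first $j$ of them. Suppose the final space contains a vector with support exactly $I$. The dimension drops at most $n/4$ times. So there are at least $n/4$ steps $j$ at which $W_{j-1}$ contains a vector with support $I$ and $W_j=W_{j-1}$. By Lemma \ref{lm:ac}(b), a given step has this property with conditional probability at most $\rho=C(\gamma\eps n)^{-1/2}$. A union bound over $I$, the rows, the steps, and the choice of $A$ or $A^T$ gives failure probability at most $2\cdot8^n\rho^{n/4}$. This is at most $e^{-4n}$ for large $T_\gamma$.
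\end{proof}

An expanding matrix may still send some very sparse vectors to sparse vectors. The next lemma confines the images of all such vectors to a small set of coordinates.

\begin{lemma}\label{lm:confine}
Let $A$ be a $\gamma$-expanding $n\times n$ matrix, and let $K\ge1$ satisfy $K\gamma\le1/100$. Assume $\gamma n\ge1$. For every $D\subset[n]$ with $|D|\le n/4$ there is $D'\supset D$ with $|D'|\le|D|+n/100$ and the following property. If $\nnz(v)\le n/4$ and $Av$ has at most $K$ non-zero entries outside $D$, then $\supp(Av)\subset D'$.
\end{lemma}

\begin{proof}
Each such $v$ has $\nnz(Av)\le n/4+K\le n/2$, and hence $\nnz(v)<\gamma n$. From among these vectors choose a basis $v_1,\dots,v_s$ of their span. Let $U_j$ be the union of the supports of $v_1,\dots,v_j$, so that $|U_j|\ge j$.

Suppose that $|U_j|\ge\gamma n$ for some $j$, and take the least such $j$. Then $j\le|U_j|<2\gamma n\le n/4$. A generic combination $v$ of $v_1,\dots,v_j$ has support $U_j$, while $\nnz(Av)\le n/4+2K\gamma n\le n/2$. This contradicts expansion. Thus $s<\gamma n$, and we take $D'=D\cup\bigcup_j\supp(Av_j)$.
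\end{proof}

\subsection{Bounding the chance of a zero pivot}

\begin{lemma}\label{lm:pivot}
There is an absolute constant $T_0\ge3$ such that the following holds. Let $M$ be an $\eps$-spread matrix of order $n+1$, let $A=M_n$, and suppose $t=\eps n\ge T_0$. Then
\[
\P\Big[\det A\ne0\ \text{ and }\ \P[\det M=0\mid A]>t^{-2}\Big]\le e^{-3n}.
\]
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_n,z$ be the rows of $M$, and let $x$ consist of the first $n$ entries of the last column. When $A$ is non-singular, $X_1,\dots,X_n$ span a hyperplane $\cH\subset\R^{n+1}$ with normal $(-A^{-1}x,1)$, and $\det M=0$ exactly when $z\in\cH$. Fix an integer $r$ with $4\sqrt{8/r}\le e^{-7}$. Call a hyperplane \emph{sparse} if its normal $v$ has $\eps\nnz(v)<4r^2\log r$. Call it \emph{rich} if it is not sparse and contains $z$ with probability at least $t^{-3}$.

\emph{Sparse hyperplanes.} Suppose $A$ is non-singular and $\frac1{600}$-expanding. Apply Lemma \ref{lm:confine} to $A^T$ with $K=6$ and $D=\emptyset$. For a six-element set $W\subset[n]\setminus D'$, let $\Phi_W$ consist of the rows of $A^{-1}$ indexed by $W$. If $u^T$ is a non-trivial combination of these rows, then $A^Tu$ is non-zero and supported in $W$, so $\nnz(u)>n/4$. By Lemma \ref{lm:ac}(c), $\P[\Phi_Wx=0\mid A]\le Ct^{-3}$.

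If $\cH$ is sparse and $T_0$ is large, then $\nnz(A^{-1}x)\le n/100$. In that case $\Phi_Wx=0$ for at least half of the sets $W$. Averaging over $W$ gives
\begin{equation}\label{eq:sparse}
\P[\cH\text{ is sparse}\mid A]\le Ct^{-3}.
\end{equation}

\emph{Rich hyperplanes.} We use the row exchange argument of \cite{KKS}; see \cite{BVW} for a version with unequal row laws. Take $X_i'$ and $z'$ from Lemma \ref{lm:lazy}. Let $Y_1,\dots,Y_n$ be independent of each other and of $M$, where the law of $Y_i$ is the equal mixture of the laws of $X_i'$ and $z'$. For a fixed rich hyperplane $V$, put $\rho_i=\P[X_i\in V]$. Then
\[
\P[Y_i\in V]\ge\frac r4\max\{\rho_i,t^{-3}\}.
\]
Let $m=\lceil n/2\rceil$, and let $I_V$ index $m$ largest values of $\rho_i$. By Lemma \ref{lm:ac}(a), $Y_i$ lies in any given subspace of dimension less than $m$ with probability at most $e^{-c_rt/2}\le t^{-3}/2$. So the vectors $(Y_i)_{i\in I_V}$ are linearly independent elements of $V$ with probability at least $(r/8)^m\prod_{i\in I_V}\rho_i$.

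If this happens and $X_1,\dots,X_n$ span $V$, then some $m$ of the $X_i$ can be exchanged for these $Y_i$ without changing the span. By independence,
\begin{multline*}
\P[X_1,\dots,X_n\text{ span }V]\,\Big(\frac r8\Big)^m\prod_{i\in I_V}\rho_i\\
\le\sum_{|I|=m}\P\big[(Y_i)_{i\in I_V},(X_i)_{i\notin I}\text{ span }V\big]\prod_{i\in I}\rho_i .
\end{multline*}
We may assume that all $\rho_i>0$, since otherwise the first probability is zero. By the choice of $I_V$, both products may be dropped. Now sum over rich $V$. For each of the at most $4^n$ values of the pair $(I_V,I)$, the events on the right are disjoint. Hence
\[
\P[\det A\ne0\text{ and }\cH\text{ is rich}]\le4^n(8/r)^{n/2}\le e^{-7n}.
\]
By Markov's inequality, $\P[\cH\text{ is rich}\mid A]\le t^{-3}$ for all non-singular $A$ outside a set of probability $t^3e^{-7n}\le e^{-4n}$.

Discard this set and the matrices that are not $\frac1{600}$-expanding. By Lemma \ref{lm:expand}, the discarded probability is at most $2e^{-4n}\le e^{-3n}$. A hyperplane that is neither sparse nor rich contains $z$ with probability less than $t^{-3}$. For the remaining non-singular $A$, \eqref{eq:sparse} therefore gives $\P[\det M=0\mid A]\le(C+2)t^{-3}\le t^{-2}$.
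\end{proof}

\begin{corollary}\label{cor:step}
In the setting of Lemma \ref{lm:pivot}, let $S_k$ be the probability that $M_k$ is strongly non-singular. If $S_n\ge e^{-n}$, then $S_{n+1}\ge e^{-3/t^2}S_n\ge S_n/2$.
\end{corollary}

\begin{proof}
We have $S_{n+1}\ge(1-t^{-2})S_n-e^{-3n}\ge(1-2t^{-2})S_n$, because $e^{-2n}\le t^{-2}$. Now use $t\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We make the early entries more random, so that Corollary \ref{cor:step} applies at all but boundedly many steps.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\eps\le1/2$. Fix an integer $K\ge2T_0$ and put $q_k=\min\{1/2,K/k\}$. Define a matrix $M^*$ with independent entries as follows. Let $k=\max\{i,j\}$. If $M_{ij}$ has an atom of mass greater than $1-q_k$, reduce that mass to $1-q_k$ and scale up the rest of the law proportionally. Otherwise keep the law of $M_{ij}$. Then $M_k^*$ is $\max\{q_k,\eps\}$-spread for every $k$.

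Let $S_k^*$ be the probability that $M^*_k$ is strongly non-singular. Given the other entries and the non-singularity of $M_{k-1}^*$, just one value of $M^*_{kk}$ makes $M_k^*$ singular. Hence $S^*_k\ge2^{-k}$ for $k\le2K$. For $k\ge2K$, Corollary \ref{cor:step} applies inductively with $t=k\max\{q_{k+1},\eps\}\ge\max\{T_0,\eps k\}$. Since $\sum_{k\ge1}\max\{1,\eps k\}^{-2}\le2/\eps$, we obtain
\begin{equation}\label{eq:tilted}
S_n^*\ge\max\big\{2^{-n},\,4^{-K}e^{-6/\eps}\big\}.
\end{equation}

Let $R$ be the density of the law of $M^*$ with respect to that of $M$. An entry is altered only if $k<K/\eps$. Its density is at most $1$ on the largest atom and at most $q_k/\eps$ elsewhere, so it contributes a factor of at most $1+q_k^{3/2}\eps^{-1/2}$ to $\E R^{3/2}$. With $n'=\min\{n,K/\eps\}$,
\[
\log\E R^{3/2}\le\sum_{k\le n'}2k\,(K/k)^{3/2}\eps^{-1/2}\le4K^{3/2}\sqrt{n'/\eps}.
\]
H\"older's inequality now gives, for every set $\mathcal E$ of matrices,
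\begin{equation}\label{eq:holder}
\P[M\in\mathcal E]\ge\P[M^*\in\mathcal E]^3\exp\big\{-8K^{3/2}\sqrt{n'/\eps}\big\}.
\end{equation}
By \eqref{eq:tilted}, $M$ is strongly non-singular with probability at least $64^{-K}e^{-(18+8K^2)/\eps}$.
\end{proof}

The same argument shows that a small leading block can cheaply be made both strongly non-singular and expanding. We need this in Section \ref{sec:universal}.

\begin{lemma}\label{lm:hub}
For every $\gamma>0$ there is $C_\gamma$ such that, if $C_\gamma\le h\le1/\eps$, an $\eps$-spread $h\times h$ matrix is strongly non-singular and $\gamma$-expanding with probability at least $\exp\{-C_\gamma\sqrt{h/\eps}\}$.
\end{lemma}

\begin{proof}
Take $K\ge\max\{2T_0,T_\gamma\}$ above, and let $h\ge2K$. Then $M^*$ is $(K/h)$-spread. By \eqref{eq:tilted} and Lemma \ref{lm:expand}, it has both properties with probability at least $2^{-h}-e^{-4h}\ge e^{-2h}$. Apply \eqref{eq:holder} and note that $h\le\sqrt{h/\eps}$.
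\end{proof}

\section{Matchings and Rank in a Growing Random Graph}\label{sec:match}

Let $G$ be the random bipartite graph whose two sides are copies of $\{1,2,\dots\}$ and whose edges are present independently with probability $\eps$. Let $G_k$ be the subgraph induced by the first $k$ vertices of each side, and let $\nu_k$ be its matching number. For $T,\delta>0$, let $\cG(T,\delta)$ be the event that $\nu_k\ge k-\delta/\eps$ for all $k\le T/\eps$. Define
\begin{equation}\label{eq:lambda}
\lambda=\sup_{T,\delta>0}\ \limsup_{\eps\to0}\ \big(-\eps\log\P[\cG(T,\delta)]\big),
\end{equation}
and define $\lambda_-$ in the same way with $\liminf$ in place of $\limsup$. The \emph{graph of a matrix} joins row $i$ to column $j$ when the $(i,j)$ entry is non-zero, and its matching number is at least the rank. Theorem \ref{thm:lower} for $\mathrm{Ber}(\eps)$ entries therefore shows that $\lambda<\infty$.

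In this section we prove that $\lambda_-=\lambda$, and that ranks and matching numbers nearly agree even on events of probability $e^{-O(1/\eps)}$.

\subsection{Existence of the rate}
Consider bipartite multigraphs in which each side consists of $J$ consecutive blocks of $\Delta$ vertices. Let the color $c_0(v)$ record the side and block of $v$. Let $c_{i+1}(v)$ record $c_i(v)$ together with the multiset of colors $c_i$ of the neighbors of $v$, counted with edge multiplicity. The following is a form of the locality of the matching number; compare \cite{EL}.

\begin{lemma}\label{lm:local}
For all positive integers $d,J$ there are $\ell$ and functions $f_1,\dots,f_J$ such that, for every $\Delta$, every such multigraph of maximum degree at most $d$ satisfies
\[
\Big|\nu_{j\Delta}-\sum_vf_j(c_{\ell+1}(v))\Big|\le\Delta/4\qquad\text{for all }j\in[J].
\]
\end{lemma}

\begin{proof}
Let $E$ be the edge set of $G_{j\Delta}$. For $x\in[0,1]^E$, let $x(v)$ be the sum of $x_e$ over the edges at $v$, and consider the concave function
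\[
F(x)=\sum_v\Big(\tfrac12x(v)-4J\,(x(v)-1)_+^2\Big).
\]
Removing total weight at most $\sum_v(x(v)-1)_+$ turns $x$ into a fractional matching, whose weight is at most $\nu_{j\Delta}$ because the graph is bipartite. Since $s-4Js^2\le1/(16J)$, we get $\nu_{j\Delta}\le\max F\le\nu_{j\Delta}+\Delta/8$.

The gradient of $F$ is $L$-Lipschitz with $L=16Jd$. Run projected gradient ascent with step $1/L$ from $x^0=0$. The standard convergence bound \cite[Theorem 3.1]{BT} gives $\max F-F(x^\ell)\le L|E|/(2\ell)$. As $|E|\le dJ\Delta$, this is at most $\Delta/8$ for $\ell=64d^2J^2$. By induction, $x_e^i$ is a function of the colors $c_i$ of the endpoints of $e$. Thus the term of $F(x^\ell)$ at $v$ is a function of $c_{\ell+1}(v)$.
\end{proof}

The next proof counts graphs by their local structure, following Bordenave and Caputo \cite{BC}.

\begin{lemma}\label{lm:limit}
$\lambda_-=\lambda$.
\end{lemma}

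\begin{proof}
Fix $T,\delta,\eta>0$. Put $\tau=\delta/3$ and choose an integer $J>T/\tau$. Consider the random multigraph with $J$ blocks of size $\Delta$ on each side and independent $\mathrm{Poisson}(\tau/\Delta)$ edge multiplicities. Let $Q_\Delta(\zeta)$ be the probability that $\nu_{j\Delta}\ge(j-\zeta)\Delta$ for all $j\in[J]$.

The graph $G$ is the simple graph underlying a Poisson multigraph of rate $\eps'=-\log(1-\eps)$. For $\Delta=\lfloor\tau/\eps'\rfloor$ and small $\eps$, monotonicity gives $Q_\Delta(\zeta)\ge\P[\cG(J\tau,\zeta\tau/2)]$. So for each $\zeta>0$ there are infinitely many $\Delta$ with $Q_\Delta(\zeta)\ge e^{-(\lambda_-+\eta)\Delta/\tau}$.

We first bound the degrees. The number of edges is Poisson with mean $\tau J^2\Delta$. For $d$ large and independent of $\Delta$, it exceeds $d\zeta\Delta/2$ with probability at most $\frac12e^{-(\lambda_-+\eta)\Delta/\tau}$. Otherwise at most $\zeta\Delta$ vertices have degree above $d$. Hence there is a fixed set $D$ of at most $\zeta\Delta$ vertices such that, with probability at least
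\[
\tfrac12e^{-(\lambda_-+\eta)\Delta/\tau}\Big/\sum_{i\le\zeta\Delta}\binom{2J\Delta}{i},
\]
deleting $D$ leaves maximum degree at most $d$ and $\nu_{j\Delta}\ge(j-2\zeta)\Delta$ for all $j$. Independently of this, $D$ meets no edge with probability at least $e^{-\zeta J\tau\Delta}$. Fix $\zeta\le1/4$ sufficiently small. Then, for infinitely many $\Delta$,
\begin{equation}\label{eq:bounded}
\P\big[\text{all degrees}\le d,\ \nu_{j\Delta}\ge(j-\tfrac12)\Delta\text{ for all }j\big]\ge e^{-(\lambda_-+2\eta)\Delta/\tau}.
\end{equation}

Take $\ell$ from Lemma \ref{lm:local}. The \emph{profile} $\mathbf n=(n_\alpha)$ of a multigraph with degrees at most $d$ counts the vertices with $c_{\ell+1}(v)=\alpha$. The number of colors is bounded independently of $\Delta$. For a level-$\ell$ color $\beta$, let $d_{\alpha\beta}$ be the number of neighbors of color $\beta$ recorded by $\alpha$. The profile determines the number $e_{\beta\beta'}$ of edges between row color $\beta$ and column color $\beta'$, and the total number $E$ of edges.

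Assign colors $\alpha(v)$ according to a realizable profile, respecting sides and blocks. They are the true colors of a multigraph exactly when each $v$ has $d_{\alpha(v)\beta}$ edges to vertices with assigned level-$\ell$ color $\beta$, for every $\beta$. This follows by induction on the level, since each color determines the colors at lower levels. Moreover, counting pairings of half-edges shows that the sum of $\prod_{v,w}1/m_{vw}!$ over bipartite multigraphs with multiplicities $m_{vw}$, prescribed degrees, and $s$ edges is $s!/\prod_v\deg(v)!$. The probability of the profile is therefore
\[
p_\Delta(\mathbf n)=e^{-\tau J^2\Delta}\Big(\frac\tau\Delta\Big)^{E}\,\frac{(\Delta!)^{2J}}{\prod_\alpha n_\alpha!}\cdot\frac{\prod_{\beta,\beta'}e_{\beta\beta'}!}{\prod_{\alpha,\beta}(d_{\alpha\beta}!)^{n_\alpha}}.
\]
In Stirling's formula the terms of order $\Delta\log\Delta$ cancel. Thus $\log p_\Delta(\mathbf n)=\Delta\Psi(\mathbf n/\Delta)+O(\log\Delta)$ for $\Delta\ge2$, where $\Psi$ and the implied constant depend only on $d,J,\tau$.

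There are polynomially many profiles. Take a large $\Delta_0$ satisfying \eqref{eq:bounded}, and let $\mathbf n$ be the most likely profile among those occurring in that event. For each $m\ge1$, a disjoint union realizes the profile $m\mathbf n$ with block size $m\Delta_0$, and
\[
\log p_{m\Delta_0}(m\mathbf n)=m\log p_{\Delta_0}(\mathbf n)+O(m\log\Delta_0)\ge-(\lambda_-+3\eta)\,m\Delta_0/\tau .
\]
By two applications of Lemma \ref{lm:local}, every multigraph with this profile has $\nu_{j\Delta}\ge(j-1)\Delta$, where $\Delta=m\Delta_0$. In particular $\nu_k\ge k-2\Delta$ for all $k\le J\Delta$.

Given a small $\eps$, let $\Delta$ be the least multiple of $\Delta_0$ with $\Delta\ge\tau/\eps'$. Then $\eps\Delta\to\tau$, $2\Delta\le\delta/\eps$, and $J\Delta\ge T/\eps$. By monotonicity, $\P[\cG(T,\delta)]\ge e^{-(\lambda_-+3\eta)\Delta/\tau}$. As $T,\delta,\eta$ were arbitrary, $\lambda\le\lambda_-$.
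\end{proof}

\subsection{From matchings to rank}
Universality comes from the following deterministic lemma, in which the values of the non-zero entries are arbitrary. The proof combines a determinant argument in the style of L\"uck \cite{L} with diagonal scaling, which was used for rank bounds in \cite{BDWY}.

\begin{lemma}\label{lm:girth}
For all $d\ge2$ and $\zeta>0$ there is $g$ with the following property. If the graph of a real matrix has maximum degree at most $d$, no cycle of length at most $g$, and matching number $\nu$, then the matrix has rank at least $(1-\zeta)\nu$.
\end{lemma}

\begin{proof}
Pass to a $\nu\times\nu$ submatrix $A$ whose graph has a perfect matching. Permute its columns so that the diagonal is a perfect matching with the largest product of absolute values. By linear programming duality for the assignment problem with weights $\log|A_{ij}|$, we can scale rows and columns so that $A_{ii}=1$ and $|A_{ij}|\le1$ (see \cite{ON}).

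Let $A(z)$ be $A$ with its diagonal entries replaced by $z$. Since $\det A(z)$ is monic in $z$, there is a complex $z$ with $|z|=1$ and $|\det A(z)|\ge1$. All singular values of $A(z)$ are at most $d$. So for $\sigma\in(0,1)$, at most $\nu\log d/\log(1/\sigma)$ of them are below $\sigma$.

The trace of $(A(z)A(z)^*)^j$ is a sum over closed walks of length $2j$. If $2j\le g$, each walk covers a tree and crosses each edge equally often in both directions. The trace then depends only on the absolute values of the entries. Hence, with $j=\lfloor g/2\rfloor$,
\[
\corank A\le\tr\Big(I-\frac{AA^*}{d^2}\Big)^j=\tr\Big(I-\frac{A(z)A(z)^*}{d^2}\Big)^j\le\frac{\nu\log d}{\log(1/\sigma)}+\nu\Big(1-\frac{\sigma^2}{d^2}\Big)^j.
\]
Choose $\sigma$ small and then $g$ large.
\end{proof}

\begin{corollary}\label{cor:rank}
Fix $T,\delta>0$. Let $M$ have iid entries $\xi$ with $\P[\xi\ne0]=\eps$. As $\eps\to0$, uniformly in $\xi$,
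\[
\P\big[\corank M_k\le\delta/\eps\text{ for all }k\le T/\eps\big]\ge e^{-(\lambda+o(1))/\eps}.
\]
\end{corollary}

\begin{proof}
The graph of $M$ has the law of $G$. Let $N=\lfloor T/\eps\rfloor$. By a Chernoff bound for the number of edges, there is $d$ such that, except with probability $e^{-(\lambda+1)/\eps}$, at most $\delta/(4\eps)$ vertices of $G_N$ have degree above $d$. Take $g$ from Lemma \ref{lm:girth} with $\zeta=\delta/(4T)$.

The expected number of cycles of length at most $g$ in $G_N$ is bounded by some $\mu=\mu(T,g)$. The probability of having $s$ vertex-disjoint such cycles is at most $\mu^s/s!$. For $s=\lceil\delta/(4g\eps)\rceil$ and small $\eps$, this is at most $e^{-(\lambda+1)/\eps}$.

Outside these two events, delete the vertices of large degree and those of a maximal family of disjoint short cycles. This removes at most $\delta/(2\eps)$ vertices, and Lemma \ref{lm:girth} gives $\rank M_k\ge\nu_k-3\delta/(4\eps)$ for all $k\le N$. The required probability is therefore at least $\P[\cG(T,\delta/4)]-2e^{-(\lambda+1)/\eps}$.
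\end{proof}

\section{LU Factorization of Random Matrices with Concentrated Entries}\label{sec:universal}

We now prove Theorem \ref{thm:universal}. The task is to reduce the coranks in Corollary \ref{cor:rank} to zero while losing only a factor $e^{-o(1/\eps)}$. Changing individual diagonal entries can cost a factor $\eps$ each, which is too much. Instead we connect a small set of rows and columns to an expanding leading block, and remove the few remaining zero pivots by reordering rows.

Until Subsection \ref{sub:final}, $M$ has iid finitely supported entries $\xi$ with $\P[\xi\ne0]=\eps<1/2$, and $N=\lfloor T/\eps\rfloor$ for a fixed $T\ge1$. All estimates are uniform in $\xi$.

\subsection{Isolating the bad rows and columns}
Call $P\subset[N]$ a \emph{repair set} for an $N\times N$ matrix $B$ if, for every $k\le N$, the rows of $B_k$ indexed by $[k]\setminus P$ are linearly independent, and so are the columns of $B_k$ indexed by $[k]\setminus P$. A superset of a repair set is again a repair set. We find a small one by pinning random coordinates to zero, a device used for sparse matrices in \cite{CEGHR}.

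\begin{lemma}\label{lm:pin}
For fixed $\beta>0$, the matrix $M_N$ has a repair set of size at most $\beta/\eps$ with probability at least $e^{-(\lambda+o(1))/\eps}$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Put $\beta'=\beta/7$. We choose small constants $\sigma,\theta,\delta$, in that order. Include each index of $[N]$ in a set $P_0$ with probability $\theta$, independently of the others and of $M$. Let $W_k$ be the space of left kernel vectors of $M_k$ that vanish on $P_0$, and let $Z_k$ be the union of their supports, with $Z_0=\emptyset$. We claim that
\begin{equation}\label{eq:pin}
\E\big[\,|Z_k|\ \big|\ M\big]\le\corank(M_k)/\theta .
\end{equation}
Start with the whole left kernel. Repeatedly inspect an uninspected index in the support of the current space and, if it lies in $P_0$, restrict to the vectors vanishing there. Each inspection lowers the dimension with probability $\theta$, so the expected number of inspections is at most $\corank(M_k)/\theta$. The process ends at $W_k$ with all of $Z_k$ inspected. This proves \eqref{eq:pin}.

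Call row $k$ \emph{dependent} if $k\in Z_k$. Call $k$ a \emph{hit} if column $k$ has a non-zero entry in a row of $Z_{k-1}$. In passing from $W_{k-1}$ to $W_k$, the new column lowers the dimension by at most one, and only at a hit. The new row then raises it by one exactly when that row is dependent. So the number of dependent rows is at most $\corank M_N$ plus the number of hits. Define dependent columns in the same way using $M^T$. The set $P_0$, together with the indices of the dependent rows and columns, is a repair set. Indeed, the last row in a non-trivial relation among rows of $M_k$ outside $P_0$ is dependent, and likewise for columns.

Given $M_{k-1}$ and $P_0$, a hit with $|Z_{k-1}|\le\sigma/\eps$ has probability at most $\sigma$. The number of such hits is thus dominated by $\mathrm{Bin}(N,\sigma)$. For small $\sigma$, it exceeds $\beta'/\eps$ with probability at most $(eT\sigma/\beta')^{\beta'/\eps}\le e^{-(\lambda+1)/\eps}$. The same holds for $M^T$.

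Now condition on any $M$ in the event of Corollary \ref{cor:rank}. We have $\E|P_0|=\theta N$. By \eqref{eq:pin}, the expected number of $k$ with $|Z_k|>\sigma/\eps$ is at most $N\delta/(\theta\sigma)$, and likewise for $M^T$. Choose $\theta$ and then $\delta\le\beta'$ so small that all three counts are at most $\beta'/\eps$ with conditional probability at least $1/2$. The repair set then has size at most $7\beta'/\eps$ with probability at least $\frac12e^{-(\lambda+o(1))/\eps}-2e^{-(\lambda+1)/\eps}$.
\end{proof}

\subsection{Reordering the rows}
The permutation in the next proof is the one given by the rank profile of the matrix; see \cite{DPS}.

\begin{lemma}\label{lm:perm}
For all integers $n\ge1$ and $s\ge0$,
\[
\P\Big[\det M_n\ne0,\ \sum_{k\le n}\corank M_k\le s\Big]\le4^s\binom{n+2s}{2s}S_n(\xi).
\]
\end{lemma}

\begin{proof}
Suppose $\det M_n\ne0$. Restrict the rows to the first $k$ columns, and let $I_k$ index the rows that are not in the span of their predecessors. Then $|I_k|=k$ and $I_{k-1}\subset I_k$. Write $I_k\setminus I_{k-1}=\{\pi(k)\}$. Listing the rows in the order $\pi(1),\dots,\pi(n)$ gives a strongly non-singular matrix.

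Since $|I_k\cap[k]|=\rank M_k$, exactly $\corank M_k$ indices $j\le k$ have $\pi(j)>k$. Summing over $k$ gives $\sum_j|\pi(j)-j|=2\sum_k\corank M_k$. There are at most $4^s\binom{n+2s}{2s}$ vectors in $\mathbb Z^n$ of $\ell^1$ norm at most $2s$. Each fixed row permutation preserves the law of $M_n$, so a union bound finishes the proof.
\end{proof}

\subsection{Repairing the matrix}

\begin{lemma}\label{lm:repair}
For all $T\ge1$ and $\eta>0$ there is $\beta>0$ such that, for all sufficiently small $\eps$,
\[
S_N(\xi)\ge e^{-\eta/\eps}\,\P[M_N\text{ has a repair set of size at most }\beta/\eps].
\]
\end{lemma}

\begin{proof}
We choose a large integer $K$ and then a small $b>0$, both depending only on $T$ and $\eta$. Set
\[
\gamma=\frac1{100K},\quad h=\Big\lfloor\frac b\eps\Big\rfloor,\quad m=\Big\lfloor\frac h{300K}\Big\rfloor,\quad\beta=\frac b{600K},\quad n=h+2m+N .
\]
For small $\eps$ we have $\beta/\eps\le m\le N$ and $n\le2T/\eps$. Let $p$ be the probability on the right side of the statement.

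\emph{The construction.} Sample $H$ from the law of $M_h$ conditioned to be strongly non-singular and $\gamma$-expanding. Independently, sample $B$ from the law of $M_N$ conditioned to have a repair set of size at most $\beta/\eps$. Fix a repair set $P$ of size $m$ as a function of $B$. Form the $n\times n$ matrix
\[
\widehat M=\begin{pmatrix}H&V\\U&\begin{matrix}0&0\\0&B\end{matrix}\end{pmatrix},
\]
where the zero block on the diagonal has order $2m$. Call the three consecutive index blocks the \emph{hub}, the \emph{buffer} and the \emph{body}. The \emph{ports} are the $m$ body indices corresponding to $P$, followed by the $2m$ buffer indices in increasing order. All columns of $V$ and rows of $U$ that are not ports are zero.

Sample the port columns of $V$ in the order just given. At port $j$, let $D_j\subset[h]$ be the union of the supports of the earlier port columns, so that $|D_j|\le3mK\le h/100$. Lemma \ref{lm:confine}, applied to $H$, gives a set $D_j'$ of size at most $h/50$. Choose $K$ distinct positions uniformly at random from $[h]\setminus D_j'$. Keep the first, and keep each of the others independently with probability $1/2$. Fill the kept positions with independent samples of $\xi$ conditioned to be non-zero, and put zeros elsewhere. Sample the port rows of $U$ in the same way using $H^T$, independently of $V$ given $H$ and $B$.

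Given the earlier samples, a new port vector $x$ satisfies
\begin{equation}\label{eq:port}
\P[w^Tx=0]\le\rho:=CK^{-1/2}\qquad\text{for each fixed $w\in\R^h$ with }\nnz(w)>h/4 .
\end{equation}
Indeed, by Chebyshev's inequality, at least $K/10$ of the last $K-1$ positions lie in $\supp w$, except with probability $O(1/K)$. The values at these positions are $\frac12$-spread, so Lemma \ref{lm:ac}(b) applies. Take $K$ large enough that $\rho\le1/44$.

\emph{Kernel vectors are dense on the hub.} Let $X$ be the principal submatrix of $\widehat M$ on the hub, the first $i$ buffer indices and the first $k$ body indices, possibly with the next buffer column appended. Let $(w,z)$ be a non-zero kernel vector of $X$, with $w$ its hub part, and extend $z$ by zeros. The hub rows give $Hw=-Vz$.

If $z$ vanished on all ports, then $w=0$, and the body rows would give a relation among the columns of $B_k$ outside $P$. This is impossible. So let $j$ be the last port, in sampling order, with $z_j\ne0$. Then $Hw$ has between $1$ and $K$ non-zero entries outside $D_j$, and they lie outside $D_j'$. Lemma \ref{lm:confine} gives $\nnz(w)>h/4$. The same conclusion holds for left kernel vectors of the square matrices $X$. The argument also shows that a kernel vector is determined by its port coordinates, so a square $X$ with $i=0$ has corank at most $m$.

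\emph{The coranks are small.} We follow the corank as rows and columns are added, as in \cite{CTV}. Fix $k$, and let $\kappa_i$ be the corank of the square matrix $X$ with $i$ buffer indices. Condition on $X$ and all earlier samples. If $\kappa_i>0$, then \eqref{eq:port}, applied to a left kernel vector, shows that the next buffer column raises the rank with probability at least $1-\rho$. The resulting rectangular matrix always has a non-zero kernel vector. So, whatever the value of $\kappa_i$, the next buffer row raises the rank with probability at least $1-\rho$.

Thus $\kappa_{i+1}=(\kappa_i-1)_+$ with conditional probability at least $1-2\rho$, and always $\kappa_{i+1}\le\kappa_i+1$. For $f_i=\E[2^{\kappa_i}-1]$ this gives
\[
f_{i+1}\le\tfrac12f_i+4\rho(f_i+1)\le\tfrac35f_i+4\rho,\qquad\text{so}\qquad \E\kappa_i\le f_i\le(3/5)^if_0+10\rho .
\]
For $k=0$ we have $f_0=0$. For every $k$ we have $f_0\le2^m$, and hence $\E\kappa_{2m}\le(18/25)^m+10\rho\le11\rho$ for small $\eps$. These two cases cover all leading submatrices of $\widehat M$ beyond the hub, and those within the hub are non-singular. By Markov's inequality, with probability at least $1/2$,
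\begin{equation}\label{eq:good}
\det\widehat M\ne0\qquad\text{and}\qquad\sum_{k\le n}\corank\widehat M_k\le44\rho n .
\end{equation}

\emph{The cost.} We bound the density of the law of $\widehat M$ with respect to that of $M_n$. By Lemma \ref{lm:hub}, conditioning $H$ and $B$ contributes at most $p^{-1}e^{C_\gamma\sqrt b/\eps}$. A port vector has any given support of size $s\le K$ with conditional probability at most $(2K/h)^s$. Its non-zero values have the same conditional law as in $M_n$. There are at most $6mK\le h$ non-zero entries in $U$ and $V$, and each contributes at most $2K/(\eps h)\le4K/b$. There are at most $3hn$ zero entries outside $H$ and $B$, and each contributes $(1-\eps)^{-1}\le e^{2\eps}$. The density is therefore at most
\[
p^{-1}\exp\Big\{\frac{C_\gamma\sqrt b+b\log(4K/b)+12Tb}{\eps}\Big\}.
\]

Choose $K$ so large that $4^s\binom{n+2s}{2s}\le e^{\eta/(3\eps)}$ for $s=\lfloor44\rho n\rfloor$. This is possible because the logarithm of the left side is $O(n\rho\log(1/\rho))$ and $n\le2T/\eps$. Then choose $b$ so small that the density is at most $p^{-1}e^{\eta/(3\eps)}$. Now $M_n$ has the properties in \eqref{eq:good} with probability at least $\frac12pe^{-\eta/(3\eps)}$. Lemma \ref{lm:perm} gives $S_N(\xi)\ge S_n(\xi)\ge\frac12pe^{-2\eta/(3\eps)}$, which suffices for small $\eps$.
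\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}\label{sub:final}
It remains to combine Lemmas \ref{lm:limit}, \ref{lm:pin} and \ref{lm:repair} with Corollary \ref{cor:step}, and to bound $\lambda$ from below.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\P[\xi=a]=|\xi|_\infty=1-\eps$, and let $M$ have iid entries $\xi$.

\emph{Upper bound.} The graph of $M-a\mathbf 1\mathbf 1^T$ has the law of $G$. If every $M_k$ is non-singular, then $\nu_k\ge\rank(M_k-a\mathbf 1\mathbf 1^T)\ge k-1$ for all $k$. So $S(\xi)\le\P[\cG(T,\delta)]$ whenever $\eps\le\delta$. Taking the supremum over $T,\delta$ and using Lemma \ref{lm:limit} gives $S(\xi)\le e^{-(\lambda-o(1))/\eps}$.

\emph{Lower bound.} As explained in Section \ref{sec:lower}, we may assume that $\xi$ has finite support. Fix $T>\max\{T_0,\lambda\}$ and let $N=\lfloor T/\eps\rfloor$. If $a=0$, Lemmas \ref{lm:pin} and \ref{lm:repair} give
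\begin{equation}\label{eq:head}
S_N(\xi)\ge e^{-(\lambda+o(1))/\eps}.
\end{equation}
If $a\ne0$, consider the event that all entries in the first row and column of $M_{N+1}$ equal $a$. On this event, one step of elimination leaves a matrix with iid entries $\xi-a$. Hence $S_N(\xi)\ge(1-\eps)^{2N+1}S_N(\xi-a)$, and \eqref{eq:head} holds again.

For small $\eps$ we have $\eps N\ge T_0$ and $S_N(\xi)\ge e^{-N}$. Corollary \ref{cor:step} then applies inductively at every later step, and
\[
S(\xi)\ge S_N(\xi)\exp\Big\{-3\sum_{k\ge N}(\eps k)^{-2}\Big\}\ge\exp\Big\{-\frac{\lambda+4/T+o(1)}{\eps}\Big\}.
\]
Since $T$ can be arbitrarily large, this proves the asymptotic formula.

\emph{The inequality $\lambda>\pi^2/3$.} Take $\xi\sim\mathrm{Ber}(\eps)$. Let $F_k$ be the event that the last row and the last column of $M_k$ are both non-zero, and let $F=\bigcap_kF_k$. Non-singularity of all the $M_k$ implies $F$. The $F_k$ are independent, and $\P[F_k]=\eps+(1-\eps)(1-(1-\eps)^{k-1})^2$. By Fatou's lemma,
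\[
\liminf_{\eps\to0}\big(-\eps\log\P[F]\big)\ge-2\int_0^\infty\log(1-e^{-t})\,dt=\frac{\pi^2}3 .
\]
Let $n=\lceil1/\eps\rceil$ and $m=4\lfloor n/400\rfloor$. It suffices to show that $\P[\det M_{n+m}\ne0\mid F]\le e^{-cn}$ for small $\eps$.

For $n<k\le n+m$, let $Y_k$ count the non-zero entries $M_{ik}$ with $n<i\le k$. Given $F$, these variables are independent. Since $\P[F_k]\ge1/3$, we have $\E[2^{Y_k}\mid F]\le1+3((1+\eps)^m-1)\le1.04$. Thus $\sum_kY_k\le m/2$ except with conditional probability $e^{-cn}$. In that case, at least $m/2$ of the last $m$ rows of $M_{n+m}$ vanish on and to the right of the diagonal.

Condition also on all entries on and above the diagonal. These $m/2$ rows are then independent, with their remaining entries conditioned only on not all being zero. Each equals any given unit vector $e_j$, $j\le n$, with probability at least $\eps(1-\eps)^{n+m}\ge\eps/3$. By a Chernoff bound, at least $m/20$ of the first $m/4$ of them are such unit vectors, except with probability $e^{-cn}$. If these unit vectors are distinct, each of the next $m/4$ rows repeats one of them with probability at least $\eps m/60\ge c$. So $M_{n+m}$ has two equal rows except with conditional probability $e^{-cn}$.
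\end{proof}

\begin{remark}\label{rem:growth}
Put $\mathrm{growth}(A)=\max\{\|L\|_{\max},\|U\|_{\max}/\|A\|_{\max}\}$ for $A=LU$, and $\mathrm{growth}(A)=\infty$ if elimination without pivoting breaks down. For non-constant $\xi$ of finite support and $\delta>0$,
\[
\lim_{n\to\infty}\P\big[\mathrm{growth}(M_n(\xi))\le n^{5/2+\delta}\big]=S(\xi).
\]
Indeed, \cite[Lemma 2.7]{OUW} gives $\mathrm{growth}(A)\le1+\|A\|_{\max}\max_{k<n}k/\sigma_{\min}(A_k)$. By \cite{JSS}, in the form of \cite[Corollary 2.6]{OUW}, there is $q<1$ such that $\P[\sigma_{\min}(M_k)\le t/\sqrt k]\le C_\xi t+q^k$ for all $t\ge0$ and all large $k$. Take $t=n^{-1-\delta/2}$ and sum over $k_0\le k<n$. For $k<k_0$, the non-zero values of $\sigma_{\min}(M_k)$ are bounded below, since the support is finite. Let $n\to\infty$ and then $k_0\to\infty$. Thus the best constant in \cite[Theorem 1.1]{OUW} is $1-S(\xi)$, and Theorem \ref{thm:universal} gives the exponential rate at which it approaches one.
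\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{BDWY} B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{Proc. 43rd STOC}, 2011.
\bibitem{BR} A. Basak and M. Rudelson. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. \emph{Probab. Theory Related Fields} 180, 2021.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{BC} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163, 2015.
\bibitem{BLS} C. Bordenave, M. Lelarge, and J. Salez. The rank of diluted random graphs. \emph{Ann. Probab.} 39, 2011.
\bibitem{BVW} J. Bourgain, V. Vu, and P. M. Wood. On the singularity probability of discrete random matrices. \emph{J. Funct. Anal.} 258, 2010.
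\bibitem{CEGHR} A. Coja-Oghlan, A. Erg\"ur, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. \emph{Random Structures Algorithms} 62, 2023.
\bibitem{CTV} K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135, 2006.
\bibitem{DPS} J.-G. Dumas, C. Pernet, and Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. \emph{J. Symbolic Comput.} 83, 2017.
\bibitem{EL} G. Elek and G. Lippner. Borel oracles. An analytical approach to constant-time algorithms. \emph{Proc. Amer. Math. Soc.} 138, 2010.
\bibitem{FJZ} A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. \emph{Combin. Probab. Comput.} 31, 2022.
\bibitem{H} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8, 1977.
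\bibitem{HSW} X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463, 2026.
\bibitem{JSS} V. Jain, A. Sah, and M. Sawhney. Singularity of discrete random matrices. \emph{Geom. Funct. Anal.} 31, 2021.
\bibitem{KKS} J. Kahn, J. Koml\'os, and E. Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.} 8, 1995.
\bibitem{Kn} M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. \emph{Math. Z.} 66, 1956.
\bibitem{K} J. Koml\'os. On the determinant of $(0,1)$ matrices. \emph{Studia Sci. Math. Hungar.} 2, 1967.
\bibitem{LT} A. Litvak and K. Tikhomirov. Singularity of sparse Bernoulli matrices. \emph{Duke Math. J.} 171, 2022.
\bibitem{L} W. L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4, 1994.
\bibitem{O} A. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 1988.
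\bibitem{ON} M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. \emph{Linear Algebra Appl.} 240, 1996.
\bibitem{OUW} S. Orellana Mateo, J. Urschel, and N. West. LU factorization of discrete random matrices. arXiv:2608.08998, 2026.
\bibitem{Pol} A. R. Polavarapu. Exponential rank bounds for random matrices. arXiv:2606.25204, 2026.
\bibitem{R} B. A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 1961.
\bibitem{SST} A. Sankar, D. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{TV} T. Tao and V. Vu. On random $\pm1$ matrices: singularity and determinant. \emph{Random Structures Algorithms} 28, 2006.
\bibitem{T} K. Tikhomirov. Singularity of random Bernoulli matrices. \emph{Ann. of Math.} 191, 2020.
\bibitem{U} J. Urschel. On the growth factor of random matrices. arXiv:2610.06785, 2026.
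\bibitem{YC} M.-C. Yeung and T. F. Chan. Probabilistic analysis of Gaussian elimination without pivoting. \emph{SIAM J. Matrix Anal. Appl.} 18, 1997.
\end{thebibliography}
}

\end{document}
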